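# The Jacobson radical and the effective depth of hypercomplex-valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a degenerate algebra such as the dual numbers, networks with split activations are not universal in the standard basis, and a change of basis makes them universal. We show that this repair has a price, and we compute it. Consider a wide network with $k$ square layers and Gaussian weights over a finite-dimensional real algebra with a left identity. For activations such as $\tanh$ and the leaky ReLU, the proportion of singular values of its Jacobian below $\tau$ has exact order $\tau^{2/(L_k+1)}$. The integer $L_k$ equals $k$ for real networks. In general it exceeds $k$ by the weight of a heaviest walk in a support digraph weighted by powers of the Jacobson radical. If $\ell$ is the Loewy length of the algebra, then $k+\ell-1\le L_k\le k\ell$, and every basis in which shallow networks are universal has the worst value $k\ell$. For one random hidden layer, we obtain approximation and training rates whose exponents depend only on $\ell$. The method also determines the singularity at the origin of every centered matrix-valued semicircular element, extending a theorem of Krüger and Renfrew from independent to arbitrarily correlated blocks.

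**Mathematics Subject Classification.** Primary 68T07, 60B20; Secondary 16N20, 46L54, 15A66.

**Keywords.** Hypercomplex-valued neural network, Jacobian spectrum, Jacobson radical, Loewy length, Matrix Dyson equation, Operator scaling.

## 1. Introduction

A hypercomplex-valued neural network takes its weights in a finite-dimensional real algebra and usually applies a real activation to each coordinate. Its designer must therefore choose an algebra and a basis. Building on Valle et al. [2024], Saad [2026] determined which choices give universal approximation. In particular, every Clifford algebra, degenerate or not, gives universal shallow networks in almost every basis. Density alone thus says little about which algebra to use. Saad's fourth open problem asks how quantitative rates depend on the algebra, and on its Jacobson radical in particular.

An example shows that the radical leaves a precise trace. Take a $\tanh$ network with $k$ square layers and Gaussian weights, and let the width tend to infinity. Small singular values of its Jacobian correspond to directions that are lost in forward and backward propagation. The proportion of singular values below $\tau$ has order $\tau^{2/(k+1)}$ over the reals or the quaternions. Over the dual numbers in the basis $(1,\varepsilon)$, where universality fails, it has order $\tau^{2/(k+2)}$. In the basis $(1,1+\varepsilon)$, where universality holds, it has order $\tau^{2/(2k+1)}$. In this respect the repaired network behaves like a real network of twice the depth.

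Jacobian spectra of real networks were studied through free probability by Pennington et al. [2017], with rigorous treatments by Pastur [2020] and Yang [2020]. Over an algebra, even one layer is a block matrix $\sum_a A_a\otimes G_a$ with correlated blocks. Its limit is described by a matrix-valued semicircular element. Such elements obey power laws with rational exponents [Shlyakhtenko and Skoufranis, 2015]. Their atom at zero is given by the noncommutative rank (see Hoffmann et al. [2023]), and their determinant by the capacity of operator scaling [Mai and Speicher, 2024].

The exponent itself was found by Krüger and Renfrew [2021] for independent blocks, where it is read from the pattern of zero blocks; see also Kolupaiev [2021]. As we recall it, recent work of Kargin [2026] treats semisimple pencils and pencils with two Hermitian coefficients; nothing below relies on that work. We know of no earlier formula for general coefficients. A hypercomplex layer in a generic basis has no zero blocks, so the pattern of zeros cannot provide one.

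Our main observation is that the resolvent equations rescale the multiplication table until it is almost doubly stochastic. If the error is $\epsilon$, the rescaling must shrink the $m$-th power of the radical by a factor $\epsilon^{m/2}$, and this much shrinking is also enough. The results are the following.

- We determine the behavior at the origin of every centered matrix-valued semicircular element. Apart from an atom, there is either a gap or a density asymptotic to $c\,s^{-(\ell-1)/(\ell+1)}$, where $\ell$ is an explicit Loewy length (Theorem 5.1).
- For a random hidden layer at the interpolation threshold, output weights of norm $R$ achieve squared error of order $R^{-2/\ell}$, and gradient flow converges at the rate $t^{-1/(\ell+1)}$, in every basis (Theorem 5.2). This answers Saad's question in a random-feature setting.
- We find the exact exponent for the Jacobian of a deep nonlinear network, for every depth, every basis, and every algebra with a left identity, associative or not (Theorem 6.1).
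- Universality with one hidden layer forces the worst exponent that the algebra allows (Theorem 6.2). For associative algebras with identity, initializing the weights in a Wedderburn–Malcev complement removes the loss (Remark 6.3).

Section 2 fixes notation. Section 3 contains three scaling lemmas, and Section 4 applies them to the resolvent equations. Sections 5 and 6 treat one layer and many layers. Section 7 gives examples, and Section 8 lists open problems.

## 2. Algebras, radicals, and random networks

Let $\mathcal A$ be a real algebra of dimension $d$, not necessarily associative, with a left identity. A basis $\mathcal E=(e_1,\dots,e_d)$, with dual basis $(e_j^*)$, identifies $\mathcal A$ with Euclidean space $\mathbb R^d$.

Let $\mathcal M\subseteq M_d(\mathbb R)$ be the associative algebra generated by the left multiplications $x\mapsto wx$. It contains $I$. Write $\mathfrak r$ for its Jacobson radical, with $\mathfrak r^0=\mathcal M$. The *Loewy length* $\ell$ is the least integer with $\mathfrak r^\ell=0$. If $\mathcal A$ is associative with identity, then $\mathcal M\cong\mathcal A$, and $\ell=1$ means that $\mathcal A$ is semisimple. We use two standard facts: a module annihilated by $\mathfrak r$ is a direct sum of irreducible modules, and the socle series of a faithful module has length $\ell$.

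Following Saad [2026], call $j$ a *Frobenius coordinate* if $e_j^*(\mathcal Ax)=0$ implies $x=0$. The *support digraph* has an edge $i\to j$ when $e_j^*(\mathcal Ae_i)\ne0$. For a continuous non-polynomial split activation, Theorems 4.1 and 5.2 of that paper state the following.

- **(U1)** Networks with one hidden layer are universal if and only if $\sum_j\mathcal Ae_j=\mathcal A$, where $j$ runs over the Frobenius coordinates.
- **(U2)** Networks of some depth are universal if and only if the support digraph is strongly connected.

**Definition 2.1.** The *weighted support digraph* has an edge $i\to j$ when $e_j^*(\mathcal Me_i)\neq0$. The weight of this edge is the largest $m$ with $e_j^*(\mathfrak r^me_i)\ne0$. The *effective depth* $L_k$ is $k$ plus the largest weight of a walk with $k$ edges.

This digraph contains the support digraph, and has the same edges when $\mathcal A$ is associative. If $\mathcal D$ denotes the space of diagonal matrices, then
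$$L_k=k+\max\{m_1+\dots+m_k:\ \mathfrak r^{m_1}\mathcal D\,\mathfrak r^{m_2}\mathcal D\cdots\mathcal D\,\mathfrak r^{m_k}\ne0\}.\tag{2.1}$$
Indeed, $\mathcal D$ is spanned by the matrix units $E_{ii}$, and the $(i_0,i_k)$ entry of $\rho_1E_{i_1i_1}\rho_2\cdots E_{i_{k-1}i_{k-1}}\rho_k$ is $\prod_j(\rho_j)_{i_{j-1}i_j}$.

**Definition 2.2.** A function $\sigma\colon\mathbb R\to\mathbb R$ is *admissible* if it is Lipschitz, non-affine, continuously differentiable outside a finite set, and $\mathbb E\,\sigma'(g)^{-2}<\infty$ for every non-degenerate centered Gaussian $g$. A *random network* with $k$ layers and width $N$ is the map $x^{(0)}\mapsto W_kx^{(k-1)}$ on $\mathcal A^N$, where
$$z^{(j)}=W_jx^{(j-1)}+b_j,\qquad x^{(j)}=\sigma(z^{(j)})\qquad(1\le j<k),$$
and $\sigma$ acts on each coordinate. All weights and biases are independent. The entries of $\sqrt N\,W_j\in\mathcal A^{N\times N}$ have a fixed non-degenerate centered Gaussian law on $\mathcal A$. The entries of $b_j$ have another such law.

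The functions $\tanh$, logistic, softplus, ELU and leaky ReLU are admissible. The ReLU is not.

For a square matrix $Y$, let $n_Y(\tau)$ be the number of singular values in $[0,\tau]$. It is the largest dimension of a subspace on which $|Yv|\le\tau|v|$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms.

The notation $f\asymp g$ means $cg\le f\le Cg$. Positive constants $c,C$ may change from line to line and may depend on the model, including $k$, but not on $N$ or on the parameters being varied. For random quantities, $\asymp$ means that these bounds hold with probability tending to one as $N\to\infty$, for each fixed value of the parameters.

## 3. Three scaling lemmas

In this section $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $(A_a)$ is a finite family in $M_d(\mathbb K)$ whose span contains $I$. We again write $\mathcal M$ for the algebra it generates, $\mathfrak r$ for the radical, and $\ell$ for the Loewy length. Put
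$$\Phi(P)=\sum_aA_aPA_a^*,\qquad \Phi^*(Q)=\sum_aA_a^*QA_a .$$
A family $(B_a)$ is *$\epsilon$-balanced* if $\|\sum B_aB_a^*-I\|\le\epsilon$ and $\|\sum B_a^*B_a-I\|\le\epsilon$. It is *balanced*, or doubly stochastic, if this holds with $\epsilon=0$.

Let $P,Q>0$ have eigenvalues $p_1\ge\dots\ge p_d$ and $q_1\ge\dots\ge q_d$. Let $U$ be spanned by the first $i$ eigenvectors of $P$, and $V$ by the first $j$ eigenvectors of $Q$. Denoting orthogonal projections by $\Pi$, we have $P\ge p_i\Pi_U$ and $Q\ge q_j\Pi_V$. Hence, for any family $(B_a)$,
$$\sum_a\operatorname{tr}(QB_aPB_a^*)\ge p_iq_j\sum_a\|\Pi_VB_a\Pi_U\|_2^2.\tag{3.1}$$

The first lemma is known [King, 1994; Gurvits, 2004]. We include a proof that covers both fields.

**Lemma 3.1.** *If $\mathbb K^d$ is a semisimple $\mathcal M$-module, then $(gA_ah)$ is balanced for some invertible $g,h$.*

*Proof.* By taking direct sums, we may assume that the module is irreducible. The case $d=1$ is trivial, so let $d\ge2$. Let $U,V$ be nonzero subspaces with $\dim U+\dim V=d$. If $\Pi_VA_a\Pi_U=0$ for all $a$, then $U\subseteq\sum_aA_aU\subseteq V^\perp$. Equality of dimensions makes $U$ a proper invariant subspace, which is impossible. By compactness, $\sum_a\|\Pi_VA_a\Pi_U\|_2^2\ge c$ for all such pairs.

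Minimize $\operatorname{tr}(Q\Phi(P))$ over $P,Q>0$ of determinant one. On a sublevel set, (3.1) gives $p_iq_{d-i}\le C$ for $1\le i<d$. The product of these inequalities gives $p_dq_d\ge C^{1-d}$. Since also $p_1q_d\le C$ and $p_dq_1\le C$, the ratios $p_1/p_d$ and $q_1/q_d$ are bounded. The minimum is therefore attained.

At a minimizer, $\Phi(P)=\lambda Q^{-1}$ and $\Phi^*(Q)=\lambda P^{-1}$, with $\lambda=\operatorname{tr}(Q\Phi(P))/d>0$. Take $g=(Q/\lambda)^{1/2}$ and $h=P^{1/2}$. ∎

The next lemma degenerates a module along a filtration, a device from geometric invariant theory; compare Haiden et al. [2023]. The point is that the error can be made quadratic.

**Lemma 3.2.** *Let $\mathbb K^d=V^0\supseteq\dots\supseteq V^{n+1}=0$ be submodules with $\mathfrak rV^w\subseteq V^{w+1}$. Let $\Lambda_t$ act as $t^w$ on $V^w\ominus V^{w+1}$. There are invertible $g_0,h_0$, preserving every $V^w$, such that the family $(\Lambda_tg_0A_ah_0\Lambda_t^{-1})$ is $Ct^2$-balanced for $0<t\le1$.*

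*Proof.* Say that a matrix has degree $m$ if it maps each $V^w\ominus V^{w+1}$ into $V^{w+m}\ominus V^{w+m+1}$. Every $A_a$ is a sum of components of nonnegative degree. The quotients $V^w/V^{w+1}$ are semisimple. By Lemma 3.1, after multiplying on both sides by invertible matrices of degree zero, we may assume that the degree-zero components $A_a^0$ are balanced.

Let $X,Y$ have degree one. Multiplication by $I+X$ on the left and $I+Y$ on the right keeps $A^0_a$ and replaces the degree-one component $A_a^1$ by
$$C_a=A_a^1+XA_a^0+A_a^0Y.$$
Choose $X,Y$ to minimize $\sum_a\|C_a\|_2^2$. Then $\sum_aC_a(A_a^0)^*$ and $\sum_a(A_a^0)^*C_a$ are orthogonal to all matrices of degree one. They have degree one themselves, so they vanish.

Conjugation by $\Lambda_t$ now gives $B_a=A_a^0+tC_a+O(t^2)$. The terms linear in $t$ vanish in both $\sum B_aB_a^*$ and $\sum B_a^*B_a$. ∎

The third lemma is the converse. It applies to every almost balanced rescaling.

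**Lemma 3.3.** *Let $g,h$ be invertible, and suppose that $B_a=gA_ah$ is $\epsilon$-balanced with $0<\epsilon\le1/(4d)$. Then*
$$\|h^{-1}\rho\,g^{-1}\|\le C\epsilon^{m/2}\|\rho\|\qquad(\rho\in\mathfrak r^m,\ m\ge0),$$
*where $C$ depends only on $(A_a)$.*

*Proof.* Put $T=gh$. Since $I$ is in the span of the $A_a$, the matrix $T$ is a fixed linear combination of the $B_a$, and $\|T\|\le C$.

We first bound $T^{-1}$. If $\dim U=i$ and $\dim V=d+1-i$, then
$$\sum_a\|\Pi_VB_a\Pi_U\|_2^2\ge\sum_a\|B_a\Pi_U\|_2^2-\sum_a\|\Pi_{V^\perp}B_a\|_2^2\ge(1-\epsilon)i-(1+\epsilon)(i-1)\ge\tfrac12 .$$
Apply (3.1) with $P=(h^*h)^{-1}$ and $Q=(gg^*)^{-1}$. Its left side is $\sum\|A_a\|_2^2$, so $p_iq_{d+1-i}\le C$ for all $i$. Multiplying gives $|\det T|^{-2}\le C$, and hence $\|T^{-1}\|\le C$.

For $\rho\in\mathcal M$, write $\hat\rho=h^{-1}\rho h$. Then $\hat A_a=T^{-1}B_a$ is bounded. Let $\Pi_w$ and $\Pi_w'$ be the orthogonal projections onto $h^{-1}\mathfrak r^w\mathbb K^d$ and $g\,\mathfrak r^w\mathbb K^d$. They have equal rank, and $B_a\Pi_w=\Pi_w'B_a\Pi_w$. Therefore
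$$\sum_a\|\Pi_w'B_a-B_a\Pi_w\|_2^2=\sum_a\|\Pi'_wB_a\|_2^2-\sum_a\|B_a\Pi_w\|_2^2\le2d\epsilon .$$
It follows that $\|\Pi_w'T-T\Pi_w\|\le C\sqrt\epsilon$ as well. The identity
$$[\hat A_a,\Pi_w]=T^{-1}(B_a\Pi_w-\Pi_w'B_a)+T^{-1}(\Pi_w'T-T\Pi_w)\hat A_a$$
then gives $\|[\hat A_a,\Pi_w]\|\le C\sqrt\epsilon$. A basis of $\mathcal M$ consists of fixed polynomials in the $A_a$. Thus $\|\hat\rho\|\le C\|\rho\|$ and $\|[\hat\rho,\Pi_w]\|\le C\sqrt\epsilon\,\|\rho\|$ for all $\rho\in\mathcal M$.

If $\rho\in\mathfrak r$, then $\hat\rho$ maps the range of $\Pi_w$ into that of $\Pi_{w+1}$. Hence
$$\hat\rho\,(\Pi_w-\Pi_{w+1})=[\Pi_{w+1},\hat\rho]\,(\Pi_w-\Pi_{w+1}).$$
Summing over $0\le w<\ell$ gives $\|\hat\rho\|\le C\sqrt\epsilon\,\|\rho\|$. For $1\le m<\ell$, the space $\mathfrak r^m$ has a basis of $m$-fold products, so $\|\hat\rho\|\le C\epsilon^{m/2}\|\rho\|$ on $\mathfrak r^m$. Finally, $h^{-1}\rho g^{-1}=\hat\rho\,T^{-1}$. ∎

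## 4. The resolvent equations

Fix $k\ge1$, $\eta>0$ and $\delta\ge0$. Let $\Delta_1,\dots,\Delta_{k-1}$ be random invertible $d\times d$ matrices; they will be the inverse derivatives of the activation. For positive semidefinite $P_j,Q_j$, $1\le j\le k$, put
$$F_j=\eta I+\Phi(P_j),\qquad H_j=\eta I+\Phi^*(Q_j),$$
and consider the system
$$\begin{aligned}Q_j&=\mathbb E\,(F_j+\Delta_jH_{j+1}^{-1}\Delta_j^*)^{-1},\\ P_j&=\mathbb E\,(H_j+\Delta_{j-1}^*F_{j-1}^{-1}\Delta_{j-1})^{-1}+\delta H_j^{-1}.\end{aligned}\tag{4.1}$$
Terms containing $\Delta_0$ or $\Delta_k$ are omitted. Denote the right sides by $\mathcal Q_j(P,Q)$ and $\mathcal P_j(P,Q)$. Any solution is positive definite. The next two lemmas do not require $I$ to lie in the span of the $A_a$.

**Lemma 4.1.** *Let $(P,Q)$ solve (4.1). Suppose that $\tilde P_j,\tilde Q_j>0$ satisfy $\mathcal Q_j(\tilde P,\tilde Q)\le\tilde Q_j$ and $\mathcal P_j(\tilde P,\tilde Q)\ge\tilde P_j$ for all $j$. Then $Q_j\le\tilde Q_j$ and $P_j\ge\tilde P_j$. In particular, (4.1) has at most one solution.*

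*Proof.* Let $t\ge1$ be least such that $Q_j\le t\tilde Q_j$ and $P_j\ge t^{-1}\tilde P_j$ for all $j$, and suppose $t>1$. Because $\eta>0$, the inequalities $F_j>t^{-1}\tilde F_j$ and $H_j<t\tilde H_j$ are strict. They therefore hold with some $s\in(1,t)$ in place of $t$. Inversion reverses the order, so (4.1) gives $Q_j\le s\tilde Q_j$ and $P_j\ge s^{-1}\tilde P_j$. This contradicts the choice of $t$. ∎

We now describe the matrices behind (4.1). Let $G_{j,a}$ be independent real $N\times(N+\lfloor\delta N\rfloor)$ matrices with independent centered Gaussian entries of variance $1/N$. Put $W_j=\sum_aA_a\otimes G_{j,a}$. Let $\boldsymbol\Delta_j$ be a deterministic block-diagonal matrix with $d\times d$ blocks $\Delta_{j,1},\dots,\Delta_{j,N}$, padded with zero columns to the size of $W_j$. Assume that the empirical law of these blocks converges weakly to the law of $\Delta_j$. Define
$$Y(v_1,\dots,v_k)=(W_1v_1-\boldsymbol\Delta_1v_2,\ \dots,\ W_{k-1}v_{k-1}-\boldsymbol\Delta_{k-1}v_k,\ W_kv_k).\tag{4.2}$$

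**Lemma 4.2.** *The system (4.1) has a solution, and in probability*
$$\frac1N\operatorname{tr}\,\eta^2(YY^*+\eta^2)^{-1}\longrightarrow u_\delta(\eta):=\eta\sum_j\operatorname{tr}Q_j .$$
*Moreover, $u_0(\eta)\le u_\delta(\eta)+kd\delta$.*

*Proof.* We use the standard integration-by-parts argument, as in Haagerup and Thorbjørnsen [2005]. Let
$$R=\begin{pmatrix}\eta&Y\\-Y^*&\eta\end{pmatrix}^{-1}=(\eta+K+X)^{-1},$$
where $K$ and $X$ are the deterministic and Gaussian skew-adjoint parts. Then $\|R\|\le1/\eta$, and the diagonal blocks of $R$ are $\eta(YY^*+\eta^2)^{-1}$ and $\eta(Y^*Y+\eta^2)^{-1}$.

Let $Q_j^N$ be $1/N$ times the sum of the diagonal $d\times d$ blocks of $R$ that belong to the rows of $W_j$. Define $P_j^N$ in the same way from the columns. These matrices are positive and bounded. The gradients of their entries with respect to the $G_{j,a}$ have norm $O(N^{-1/2})$. By the Gaussian Poincaré inequality, their variances are $O(N^{-2})$.

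For an independent copy $X'$ of $X$, integration by parts gives $\mathbb E[XR]=-\mathbb E[X'RX'R]$. Averaging over $X'$ gives
$$-\mathbb E'[X'RX']=\Sigma+O(1/N)$$
in operator norm. Here $\Sigma$ is block diagonal, with blocks $\Phi(P_j^N)$ on the rows of $W_j$ and $\Phi^*(Q_j^N)$ on its columns. The error comes from the pairings $\mathbb E[GMG]=M^{\mathsf T}/N$. With the variance bound, we obtain
$$(\eta+K+\mathbb E\Sigma)\,\mathbb ER=I+O(1/N).$$
The first factor has Hermitian part at least $\eta$. Thus $\mathbb ER=(\eta+K+\mathbb E\Sigma)^{-1}+O(1/N)$, uniformly in $K$.

Form $F_j,H_j$ from $\mathbb EP_j^N,\mathbb EQ_j^N$. The matrix $\eta+K+\mathbb E\Sigma$ is the direct sum of the blocks
$$\begin{pmatrix}F_j&-\Delta_{j,i}\\ \Delta_{j,i}^*&H_{j+1}\end{pmatrix}\qquad(j<k,\ i\le N),$$
together with $N$ copies each of $F_k$ and $H_1$, and $\lfloor\delta N\rfloor$ further copies of every $H_j$. Their inverses are bounded by $1/\eta$, continuous in $\Delta_{j,i}$, and uniformly Lipschitz in $F,H$. By the Schur complement formula, every limit point of $(\mathbb EP^N,\mathbb EQ^N)$ solves (4.1). Uniqueness gives convergence.

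Finally, the extra columns change $YY^*$ by a matrix of rank at most $kd\delta N$. They therefore change $\eta^2(YY^*+\eta^2)^{-1}$ by a matrix of at most that rank and of norm at most one. ∎

**Theorem 4.3.** *Assume that the span of $(A_a)$ contains $I$ and that $\mathbb E\|\Delta_j\|^2<\infty$. Let $\mathcal D$ be a space of matrices that is, for each $j<k$, the smallest subspace containing $\Delta_j$ almost surely. Define $L=L_k$ by (2.1) with this $\mathcal D$. There is $\delta_0>0$ such that*
$$u_\delta(\eta)\le C\eta^2\delta^{-L}\quad(0<\delta\le\delta_0),\qquad u_0(\eta)\asymp\eta^{2/(L+1)}\quad(0<\eta\le1).$$

*Proof.* Put $n=L-k$.

*Upper bounds.* For each layer $j$, define submodules
$$V_j^w=\sum_{m_j+\dots+m_k\ge w}\mathfrak r^{m_j}\mathcal D\,\mathfrak r^{m_{j+1}}\cdots\mathcal D\,\mathfrak r^{m_k}\,\mathbb K^d .$$
They satisfy $\mathfrak rV_j^w\subseteq V_j^{w+1}$ and $\mathcal DV_{j+1}^w\subseteq V_j^w$. Since the $\Delta_j$ are invertible, $V_j^0=\mathbb K^d$, and the definition of $L$ gives $V_j^{n+1}=0$.

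Apply Lemma 3.2 to the $j$-th filtration, and set $g_j=\Lambda_tg_0$ and $h_j=h_0\Lambda_t^{-1}$. The family $(g_jA_ah_j)$ is $Ct^2$-balanced, and
$$\|g_j\|\le C,\qquad\|h_j\|\le Ct^{-n},\qquad\|g_j\Delta h_{j+1}\|\le C\|\Delta\|\quad(\Delta\in\mathcal D).$$
The last bound holds because $\Delta V_{j+1}^w\subseteq V_j^w$, so only nonnegative powers of $t$ occur. Define
$$\lambda_j=\eta^{-1}t^{2(n+j)},\qquad\tilde P_j=\lambda_jh_jh_j^*,\qquad\tilde Q_j=(1+C_1t^2)\lambda_j^{-1}g_j^*g_j .$$
For a suitable $C_1$ and all small $t$, balance gives $\Phi(\tilde P_j)\ge\tilde Q_j^{-1}$. Hence
$$\mathcal Q_j(\tilde P,\tilde Q)\le\tilde F_j^{-1}\le\tilde Q_j.$$

Next put $M_j=\eta I+\Phi^*(\tilde Q_j)+\mathbb E[\Delta_{j-1}^*\tilde Q_{j-1}\Delta_{j-1}]$. Operator convexity of the inverse gives $\mathcal P_j(\tilde P,\tilde Q)\ge(1+\delta)M_j^{-1}$. The three terms of $\lambda_jh_j^*M_jh_j$ have norms at most $Ct^{2j}$, $1+Ct^2$ and $C\lambda_j/\lambda_{j-1}=Ct^2$. Thus $M_j\le(1+C_2t^2)\tilde P_j^{-1}$.

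Choose $t$ by $\delta=C_2t^2$. Then $\mathcal P_j(\tilde P,\tilde Q)\ge\tilde P_j$, and Lemma 4.1 yields
$$u_\delta(\eta)\le\eta\sum_j\operatorname{tr}\tilde Q_j\le C\eta/\lambda_k\le C\eta^2\delta^{-L}.$$
Taking $\delta=\delta_0\eta^{2/(L+1)}$ in $u_0\le u_\delta+kd\delta$ gives $u_0(\eta)\le C\eta^{2/(L+1)}$.

*Lower bound.* Let $\delta=0$ and $u=u_0(\eta)$. Since $\eta\le1$, we may assume that $u$ is smaller than a fixed constant. Put
$$Z_j=F_j^{-1/2}\Delta_jH_{j+1}^{-1/2},\qquad\gamma_j=\mathbb E\operatorname{tr}\big[Z_jZ_j^*(I+Z_jZ_j^*)^{-1}\big],\qquad\gamma_0=\gamma_k=0 .$$
From (4.1) we get $Q_j\le F_j^{-1}$, $P_j\le H_j^{-1}$, and
$$\operatorname{tr}(Q_jF_j)=d-\gamma_j,\qquad\operatorname{tr}(P_jH_j)=d-\gamma_{j-1}.$$
Subtracting gives $\gamma_j-\gamma_{j-1}=\eta\operatorname{tr}P_j-\eta\operatorname{tr}Q_j$. Hence $\eta\sum_j\operatorname{tr}P_j=u$, and $\gamma_j\le u$ for all $j$.

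Now set $g_j=Q_j^{1/2}$, $h_j=P_j^{1/2}$ and $B_a=g_jA_ah_j$. The matrices $I-\sum B_aB_a^*$ and $I-\sum B_a^*B_a$ are positive. Their traces are $\gamma_j+\eta\operatorname{tr}Q_j$ and $\gamma_{j-1}+\eta\operatorname{tr}P_j$. The family is therefore $2u$-balanced, and Lemma 3.3 gives
$$\|h_j^{-1}\rho\,g_j^{-1}\|\le Cu^{m/2}\|\rho\|\qquad(\rho\in\mathfrak r^m).\tag{4.3}$$

For $j<k$, let $\nu$ be the norm of the linear map $\Delta\mapsto g_j\Delta h_{j+1}$ on $\mathcal D$. By compactness and the minimality of $\mathcal D$, every linear map $\Psi\colon\mathcal D\to M_d(\mathbb K)$ of norm one satisfies $\mathbb E\min(1,\|\Psi\Delta_j\|^2)\ge c$. Since $\|Z_j\|\ge\|g_j\Delta_jh_{j+1}\|$, we obtain
$$u\ge\gamma_j\ge\tfrac12\mathbb E\min(1,\|Z_j\|^2)\ge c\min(1,\nu^2).$$
As $u$ is small, this means
$$\|g_j\Delta h_{j+1}\|\le C\sqrt u\,\|\Delta\|\qquad(\Delta\in\mathcal D).\tag{4.4}$$

Fix a nonzero product $\rho_1E_1\rho_2\cdots E_{k-1}\rho_k$ with $\rho_j\in\mathfrak r^{m_j}$, $E_j\in\mathcal D$ and $\sum m_j=n$. It does not depend on $\eta$, and it equals
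$$h_1\,(h_1^{-1}\rho_1g_1^{-1})\,(g_1E_1h_2)\,(h_2^{-1}\rho_2g_2^{-1})\cdots(h_k^{-1}\rho_kg_k^{-1})\,g_k .$$
Both $\|h_1\|^2$ and $\|g_k\|^2$ are at most $u/\eta$. By (4.3) and (4.4),
$$c\le(u/\eta)\,u^{(n+k-1)/2}=u^{(L+1)/2}/\eta .\qquad∎$$

To pass to distribution functions, let $\mu$ be a finite measure on $[0,\infty)$ and put $\tilde\mu(\eta)=\int\eta^2(s^2+\eta^2)^{-1}d\mu(s)$. Comparing integrands shows that, for $0<b\le1$,
$$\tilde\mu(b\tau)-2b^2\tilde\mu(\tau)\le\mu([0,\tau])\le2\tilde\mu(\tau).\tag{4.5}$$
If $\tilde\mu(\eta)\asymp\eta^\theta$ on $(0,1]$ with $\theta<2$, a small fixed $b$ gives $\mu([0,\tau])\asymp\tau^\theta$. The same holds for random measures, since only two values of $\eta$ are used for each $\tau$.

## 5. Networks with one random layer

For one layer we can drop every assumption on the coefficients. Let $(A_a)$ be any finite family in $M_d(\mathbb C)$, with span $\mathcal W$. Let $(s_a)$ be free standard semicircular elements, put $X=\sum_aA_a\otimes s_a$, and let $\mu$ be the distribution of $|X|$. Define
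$$\kappa=\max_{U\subseteq\mathbb C^d}(\dim U-\dim\mathcal WU)\ge0.$$
Call a subspace $U$ *tight* if it attains this maximum. Since $U\mapsto\dim\mathcal WU$ is submodular, tight subspaces are closed under sums and intersections.

Let $U_0$ be the smallest tight subspace. Let $U_{i+1}$ be the sum of the tight subspaces that are minimal among those strictly containing $U_i$. The chain ends at the largest tight subspace $U_\ell$, and this defines $\ell\ge0$. If $I\in\mathcal W$, the tight subspaces are the submodules, and $\ell$ is the Loewy length used above. For real coefficients, complexification does not change that Loewy length.

**Theorem 5.1.** *The measure $\mu$ has mass $\kappa/d$ at zero. If $\ell=0$, then $\mu((0,s_0))=0$ for some $s_0>0$. If $\ell\ge1$, then $\mu$ has a density $f$ on some interval $(0,s_0)$, and for some $c>0$,*
$$f(s)\sim c\,s^{-(\ell-1)/(\ell+1)}\qquad(s\downarrow0).$$

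The mass of the atom is known [Hoffmann et al., 2023]. The proof uses three published results.

1. For Hermitian $\hat A_a$ and $\operatorname{Im}z>0$, the matrix-valued Cauchy transform of $\sum\hat A_a\otimes s_a$ is the unique solution with negative imaginary part of $zG=I+\sum_a\hat A_aG\hat A_aG$ [Helton et al., 2007].
2. If $\kappa=0$, then $\mathcal W\otimes M_m(\mathbb C)$ contains an invertible matrix for some $m$ (see Garg et al. [2020]).
3. Suppose a family of $q\times p$ matrices satisfies $\mathcal W\mathbb C^p=\mathbb C^q$, and $\dim\mathcal WU>(q/p)\dim U$ for all proper nonzero $U$. Then invertible factors on both sides transform it into a family with $\sum B_a^*B_a=I$ and $\sum B_aB_a^*=(p/q)I$ [King, 1994].

We also use that multiplication by bounded invertible operators changes singular values by bounded factors [Fack and Kosaki, 1986].

*Proof.* Apply (1) with $\hat A_a=\begin{pmatrix}0&A_a\\A_a^*&0\end{pmatrix}$. At $z=i\eta$ the solution is $-i\operatorname{diag}(Q_1,P_1)$, where $(P_1,Q_1)$ solves (4.1) with $k=1$ and $\delta=0$. Thus $d\,\tilde\mu=u_0$. We first show that, for $\ell\ge1$ and small $\tau$,
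$$\mu([0,\tau])-\kappa/d\asymp\tau^{2/(\ell+1)}.\tag{5.1}$$

*The case $I\in\mathcal W$.* This is Theorem 4.3 with (4.5), since $L_1=\ell$.

*The case $\kappa=0$.* Choose an invertible $T\in\mathcal W\otimes M_m$. The family $(m^{-1/2}A_a\otimes E_{ij})$ has the same measure $\mu$, because $(P_1\otimes I,Q_1\otimes I)$ solves its system. Given $U'\subseteq\mathbb C^d\otimes\mathbb C^m$, let $U$ be minimal with $U'\subseteq U\otimes\mathbb C^m$. Then $(\mathcal W\otimes M_m)U'=\mathcal WU\otimes\mathbb C^m$. So $U'$ is tight exactly when $U'=U\otimes\mathbb C^m$ with $U$ tight, and $\ell$ is unchanged. Left multiplication by $T^{-1}$ preserves the tight subspaces and reduces to the first case.

*The general case.* Call a rectangular family *expanding* if $\dim\mathcal WU>\dim U$ for all $U\ne0$. We claim that its operator $X$ is bounded below.

Choose $U\neq0$ minimizing $\dim\mathcal WU/\dim U$, and of least dimension among the minimizers. The restriction $U\to\mathcal WU$ satisfies (3) with $q>p$. On Fock space, $s_a=l_a+l_a^*$ with $l_a^*l_b=\delta_{ab}$. Hence $\sum B_a\otimes l_a$ is an isometry, while $\sum B_a\otimes l_a^*$ has norm $\sqrt{p/q}<1$. The restricted operator is therefore bounded below. The quotient family is again expanding, by minimality of the ratio. The claim follows by induction, since a block-triangular operator is bounded below if its diagonal blocks are.

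The flags $U_0\subseteq U_\ell$ and $\mathcal WU_0\subseteq\mathcal WU_\ell$ put $X$ in the form
$$\begin{pmatrix}X_1&*&*\\0&X_0&*\\0&0&X_2\end{pmatrix},$$
where some blocks may be empty. The family of $X_2$ is expanding, by maximality of $U_\ell$.

The family of $X_1^*$ is expanding too. For $0\ne V\subseteq\mathcal WU_0$, let $U\subseteq U_0$ be the orthogonal complement of the image of $V$ under the adjoint family. Then $\mathcal WU\perp V$, so $U\ne U_0$ and $U$ is not tight. Thus $\dim U-(\dim\mathcal WU_0-\dim V)<\kappa$, which says that $\dim U_0-\dim U>\dim V$.

So $X_1$ has a bounded right inverse and $X_2$ has a bounded left inverse. Bounded invertible column and row operations remove the starred blocks. The outer blocks contribute a kernel of dimension $\kappa$ and no other spectrum near zero. The block $X_0$ is empty if $\ell=0$, which gives the gap. Otherwise it is square, falls under the second case, and has the tight subspaces $U/U_0$ with $U$ tight. This proves (5.1).

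*The density.* By (1) and the Tarski–Seidenberg theorem, the Cauchy transform of the symmetrization of $\mu$ is semialgebraic. So is the boundary value of its imaginary part. That boundary value is infinite only on a semialgebraic null set, which is finite and carries the singular part of $\mu$. Hence $\mu$ has a semialgebraic density on some interval $(0,s_0)$. Such a function either vanishes near zero or is asymptotic to $cs^\alpha$. By (5.1), $\alpha+1=2/(\ell+1)$. ∎

If the $A_a$ are Hermitian, the law of $X$ is symmetric, so the theorem describes that law itself. If $\mathcal W$ is spanned by matrix units and $\kappa=0$, the tight subspaces are coordinate subspaces, and $\ell$ is the number of elements in a longest chain of indecomposable blocks. This is the case of Krüger and Renfrew [2021]. By Lemma 4.2, $\mu$ is the limiting singular value distribution of $\sum_aA_a\otimes G_a$. The theorem therefore covers a square Gaussian layer over any real algebra, with or without a left identity.

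We turn to rates for networks with random hidden weights and trained output weights, the extreme learning machines of Vieira and Valle [2021]. Let $\mathcal A$ be associative with identity, and let $\sigma$ be Lipschitz and non-constant. Consider
$$F_\alpha(x)=\sum_{j=1}^{N+\lfloor\delta N\rfloor}\alpha_j\,\sigma(w_j\cdot x),\qquad \mathcal L(\alpha)=\frac1N\sum_{i=1}^N|F_\alpha(\xi_i)-y_i|^2 .$$
The inputs $\xi_1,\dots,\xi_N$ are the unit vectors of $\mathcal A^N$. All coordinates of the weights $w_j\in\mathcal A^N$ and targets $y_i\in\mathcal A$ are independent standard Gaussians.

**Theorem 5.2.** *In every basis of $\mathcal A$, the following hold.*

*(a) If $\delta=0$, then $\min_{|\alpha|\le R}\mathcal L(\alpha)\asymp R^{-2/\ell}$ for $R\ge1$.*

*(b) If $\delta=0$, the gradient flow of $\mathcal L$ from $\alpha=0$ satisfies $\mathcal L(\alpha(t))\asymp t^{-1/(\ell+1)}$ for $t\ge1$.*

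*(c) For small $\delta>0$ and $0<\epsilon\le\delta$, we have $\min\{|\alpha|^2:\mathcal L(\alpha)\le\epsilon\}\asymp\delta^{-\ell}$.*

*Proof.* Write $\mathcal L(\alpha)=|Y\alpha-y/\sqrt N|^2$ with $Y=\sum_aA_a\otimes Y_a$. Here $A_a$ is right multiplication by $e_a$, and the entries of the $Y_a$ are independent copies of $\sigma(g)/\sqrt N$. The $A_a$ span a copy of the opposite algebra, which has Loewy length $\ell$.

Centering the entries changes $Y$ by rank at most $d$. Independent Wigner matrices with all moments finite are asymptotically free from each other and from deterministic projections [Anderson et al., 2010, Theorem 5.4.5]. Realizing the centered $Y_a$ as corners of such matrices shows that $Y$ has the same limiting singular value distribution as its Gaussian counterpart. Quadratic forms in $y$ concentrate. Absorbing the variance of $\sigma(g)$ into the $A_a$, we get
$$\min_\alpha\big(\mathcal L(\alpha)+\eta^2|\alpha|^2\big)=\tfrac1N\,y^*\eta^2(YY^*+\eta^2)^{-1}y\longrightarrow u_\delta(\eta)\tag{5.2}$$
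in probability. Theorem 4.3 applies with $k=1$ and $L=\ell$.

(a) Take $\eta=bR^{-(\ell+1)/\ell}$. For a large constant $b$ and large $R$, the minimizer in (5.2) has norm at most $R$ and loss at most $CR^{-2/\ell}$. For bounded $R$, use $\alpha=0$. For a small constant $b$, every $|\alpha|\le R$ satisfies $\mathcal L(\alpha)\ge(cb^{2/(\ell+1)}-b^2)R^{-2/\ell}$, and this coefficient is positive.

(b) The loss equals $N^{-1}y^*e^{-4tYY^*}y$. With $\eta=t^{-1/2}$,
$$e^{-4}\mathbf 1_{s\le\eta}\le e^{-4ts^2}\le\eta^2/(s^2+\eta^2).$$
Now apply Theorem 4.3 and (4.5).

(c) The minimizer in (5.2) has $|\alpha|^2\le C\delta^{-\ell}$, and its loss is below $\epsilon$ when $\eta$ is small. Conversely, take $\eta=b\delta^{(\ell+1)/2}$ with $b$ so large that $u_\delta(\eta)\ge u_0(\eta)-d\delta\ge3\delta$. Then $\mathcal L(\alpha)\le\delta$ forces $\eta^2|\alpha|^2\ge\delta$. ∎

## 6. Deep networks

With one layer, the exponent does not depend on the basis. With several layers, the derivative of the activation can carry a direction out of the radical, and the next layer can act on it again. The effective depth counts how often this happens.

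**Theorem 6.1.** *Let $\mathcal A$ have a left identity, let $\mathcal E$ be any basis, and let $\sigma$ be admissible. Let $x\in\mathcal A^N$ be deterministic inputs for which $N^{-1}\sum_ix_ix_i^{\mathsf T}$ converges as $N\to\infty$. Then the Jacobian $J$ at $x$ of the random network with $k$ layers satisfies*
$$\frac{n_J(\tau)}{dN}\asymp\tau^{2/(L_k+1)}\qquad(0<\tau\le1).$$

*Proof.* Write $W_j=\sum_aA_a\otimes G_{j,a}$, where the $A_a$ span the left multiplications. Almost surely,
$$J=W_kD_{k-1}W_{k-1}\cdots D_1W_1,$$
where $D_j$ is block diagonal with invertible blocks $\operatorname{diag}\sigma'(z_i^{(j)})$.

*Step 1: the law of the derivatives.* Given $x^{(j-1)}$, the vectors $z_i^{(j)}$ are independent centered Gaussians. Their covariance is $\Phi(C_{j-1})$ plus the covariance of the bias, where $C_{j-1}$ is the empirical second moment of $x^{(j-1)}$. Since $\sigma$ is Lipschitz, induction and the law of large numbers show that these covariances converge in probability to deterministic matrices $\Gamma_j>0$.

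The empirical law of the blocks of $D_j^{-1}$ therefore converges in probability to the law of
$$\Delta_j=\operatorname{diag}\big(1/\sigma'(z_1),\dots,1/\sigma'(z_d)\big),\qquad z\sim N(0,\Gamma_j).$$
Admissibility gives $\mathbb E\|\Delta_j\|^2<\infty$. The vector $z$ has a positive density, and $1/\sigma'$ is not almost everywhere constant. By Fubini's theorem, the diagonal entries of $\Delta_j$ satisfy no linear relation. So the space $\mathcal D$ of Theorem 4.3 consists of all diagonal matrices.

*Step 2: removing the dependence.* We use Gaussian conditioning, as in Bolthausen [2014] and Yang [2020]. Let $\Pi_j$ project $\mathbb R^N$ onto the span of the $d$ coordinate vectors of $x^{(j-1)}$. Replace $G_{j,a}$ by
$$G'_{j,a}=G_{j,a}(I-\Pi_j)+\tilde G_{j,a}\Pi_j,$$
where the $\tilde G_{j,a}$ are fresh independent copies.

Conditionally on all earlier layers, the $G'_{j,a}$ have the original Gaussian law. They are independent of $b_j$ and the $G_{j,a}\Pi_j$, which determine $z^{(j)}$. The conditional law of $z^{(j)}$ depends only on $x^{(j-1)}$. By induction, all the $G'_{j,a}$ are independent of each other and of all the $z^{(j)}$.

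Keeping the $D_j$ fixed, this replacement changes $J$ by rank at most $kd^2$, and so changes $n_J$ by at most that number. We may thus assume that the $W_j$ are independent of the $D_j$.

*Step 3: linearization.* Form $Y$ as in (4.2), with $\delta=0$ and $\boldsymbol\Delta_j=D_j^{-1}$. Apply Lemma 4.2 conditionally on the $D_j$, along subsequences on which the empirical laws converge almost surely. With Theorem 4.3 and (4.5), this gives $n_Y(\tau)/N\asymp\tau^{2/(L_k+1)}$.

Given $v_1$, define $v_{j+1}=D_jW_jv_j$. Then $Yv=(0,\dots,0,Jv_1)$ and $|v|\ge|v_1|$. Hence $n_J(\tau)\le n_Y(\tau)$.

Conversely, with probability tending to one, all $W_j$ and $D_j$ have norm at most a fixed constant. For arbitrary $v$, put $r=Yv$. The recursion $v_{j+1}=D_j(W_jv_j-r_j)$ gives
$$|v|\le C_0(|v_1|+|r|),\qquad|Jv_1|\le C_0|r|.$$
Suppose $|Yv|\le\tau|v|$ on a subspace, with $\tau\le1/(2C_0)$. Then $v\mapsto v_1$ is injective there, and $|Jv_1|\le2C_0^2\tau|v_1|$. Thus $n_Y(\tau)\le n_J(2C_0^2\tau)$. This proves the theorem for small $\tau$, and monotonicity covers the remaining values. ∎

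We can now compare the effective depth with the universality criteria.

**Theorem 6.2.** *Let $\mathcal A$ have a left identity and Loewy length $\ell$.*

*(a) In every basis, $k+\ell-1\le L_k\le k\ell$. The lower bound is attained if every subspace $\mathfrak r^m\mathcal A$ is spanned by basis vectors.*

*(b) If networks with one hidden layer are universal in the basis $\mathcal E$, then $L_k=k\ell$ for all $k$.*

*(c) If networks of some depth are universal in the basis $\mathcal E$, then $L_k\ge k+(\ell-1)\lceil k/d\rceil$. In such a basis, $L_k-k$ is bounded if and only if $\mathcal M$ is semisimple.*

*Proof.* (a) Every edge has weight at most $\ell-1$, some edge has exactly this weight, and every vertex carries a loop. This gives both bounds. If the subspaces $\mathfrak r^m\mathcal A$ are spanned by basis vectors, diagonal matrices preserve them. The product in (2.1) then maps $\mathcal A$ into $\mathfrak r^{m_1+\dots+m_k}\mathcal A$, so it vanishes when $\sum m_j\ge\ell$.

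(b) By (U1), $\mathcal A=\sum_j\mathcal Me_j$, summed over the Frobenius coordinates. Since $\mathfrak r^{\ell-1}\mathcal A\ne0$, there are a Frobenius coordinate $j$ and a nonzero $x\in\mathfrak r^{\ell-1}e_j$. The Frobenius property gives $w$ with $e_j^*(wx)\ne0$. Also $wx\in\mathfrak r^{\ell-1}e_j$, because $\mathfrak r^{\ell-1}$ is an ideal. So the loop at $j$ has weight $\ell-1$, and we may traverse it $k$ times.

(c) By (U2), an edge of weight $\ell-1$ lies on a closed walk of length at most $d$. Start with that edge and repeat the walk. ∎

**Remark 6.3 (Other initializations and activations).** The proof of Theorem 6.1 uses the law of the weights only through the span of the $A_a$, which must contain $I$. Let $\mathcal A$ be associative with identity, and let $\mathcal A=\mathcal S\oplus\operatorname{rad}\mathcal A$ be a Wedderburn–Malcev decomposition. Draw the weights from a non-degenerate centered Gaussian on $\mathcal S$, and keep the biases as before. The $A_a$ now generate a semisimple algebra, so the exponent is $2/(k+1)$ in every basis. A universal basis and the exponent of a real network are therefore compatible at initialization, if the weights start in $\mathcal S$.

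For deep linear networks with the original initialization, the same proof applies with $\mathcal D=\mathbb RI$ and gives $L_k=k+\ell-1$ in every basis. Growth beyond this value thus needs both the radical and the nonlinearity.

## 7. Examples

**Example 7.1 (Dual numbers).** In the basis $(1,\varepsilon)$ with standard Gaussian weights, the coefficients are $I$ and $E_{21}$. For $k=1$ and $\delta=0$, the system (4.1) is solved by $P=\operatorname{diag}(a,b)$ and $Q=\operatorname{diag}(b,a)$, where
$$b=(a+\eta)^{-1},\qquad a(a+\eta)^2=\eta .$$
Thus $u_0(\eta)=\eta(a+b)\sim\eta^{2/3}$, in agreement with $\ell=2$. The radical $\mathbb R\varepsilon$ is spanned by a basis vector, so $L_k=k+1$. In the basis $(1,1+\varepsilon)$ we have $\varepsilon e_1=e_2-e_1$. The loop at the first vertex has weight one, and $L_k=2k$.

**Example 7.2 (Clifford algebras).** In $\mathrm{Cl}(p,q,r)$, the $m$-th power of the radical is spanned by the blades with at least $m$ null generators. Hence $\ell=r+1$, and $L_k=k+r$ in the blade basis. By Saad [2026, Proposition 6.2], some bases give universal shallow networks. All of them have $L_k=(r+1)k$.

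**Example 7.3 (An intermediate value).** Let $\mathcal A=\mathbb R[x]/(x^3)$, with basis $(1,x,x+x^2)$. The loop at vertex 1 has weight zero, the other edges leaving it have weight two, and no other edge enters it. All edges within $\{2,3\}$ have weight one. Thus $L_k=2k+1$, which lies strictly between $k+2$ and $3k$ when $k\ge2$.

Table 1 collects these values. The universality column follows from (U1) and (U2).

*Table 1. Effective depth of selected algebras and bases.*

| Algebra and basis | Universal | $\ell$ | $L_k$ |
|---|---|---|---|
| $\mathbb R$, $\mathbb C$, $\mathbb H$, octonions; any basis | yes | 1 | $k$ |
| Dual numbers or dual quaternions; standard basis | no | 2 | $k+1$ |
| Dual numbers; $(1,1+\varepsilon)$ | yes | 2 | $2k$ |
| $\mathrm{Cl}(p,q,r)$ with $r\ge1$; blades | no | $r+1$ | $k+r$ |
| $\mathrm{Cl}(p,q,r)$; any basis satisfying (U1) | yes | $r+1$ | $(r+1)k$ |
| $\mathbb R[x]/(x^3)$; $(1,x,x+x^2)$ | no | 3 | $2k+1$ |

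## 8. Conclusion and open problems

A change of basis can hide the radical from the universality criteria, but the singular values still detect it. The Loewy length fixes the exponent of one random layer. The position of the radical relative to the basis fixes the exponent of a deep network, and the bases that make shallow networks universal are the worst ones in this sense.

The results leave several questions open.

1. *Finite width.* We let $N\to\infty$ before $\tau\to0$. Theorem 6.1 suggests that the least singular value has order $N^{-(L_k+1)/2}$, but we have not proved this.
2. *Vanishing derivatives.* For the ReLU, a positive proportion of the singular values is zero, and the matrices $\Delta_j$ do not exist. What is the exponent of the remaining spectrum?
3. *Trained hidden layers.* Theorem 5.2 concerns random hidden weights near the interpolation threshold. It does not settle Saad's question for optimally chosen hidden weights. We also do not know whether the benefit of the initialization in Remark 6.3 survives training.

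## References

G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

T. Fack and H. Kosaki. Generalized $s$-numbers of $\tau$-measurable operators. *Pacific Journal of Mathematics*, 123, 1986.

A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Operator scaling: theory and applications. *Foundations of Computational Mathematics*, 20, 2020.

L. Gurvits. Classical complexity and quantum entanglement. *Journal of Computer and System Sciences*, 69, 2004.

U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Annals of Mathematics*, 162, 2005.

F. Haiden, L. Katzarkov, M. Kontsevich, and P. Pandit. Semistability, modular lattices, and iterated logarithms. *Journal of Differential Geometry*, 123, 2023.

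J. W. Helton, R. Rashidi Far, and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *International Mathematics Research Notices*, 2007.

J. Hoffmann, T. Mai, and R. Speicher. Computing the noncommutative inner rank by means of operator-valued free probability theory. arXiv:2308.03667, 2023.

V. Kargin. Preprints on the density and singularities of matrix semicircles, 2026. Cited from memory.

A. D. King. Moduli of representations of finite-dimensional algebras. *Quarterly Journal of Mathematics*, 45, 1994.

O. Kolupaiev. Anomalous singularity of the solution of the vector Dyson equation. arXiv preprint, 2021.

T. Krüger and D. Renfrew. Singularity degree of structured random matrices. arXiv:2108.08811, 2021.

T. Mai and R. Speicher. Fuglede–Kadison determinants of matrix-valued semicircular elements. arXiv:2406.15922, 2024.

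L. Pastur. On random matrices arising in deep neural networks: Gaussian case. arXiv:2001.06188, 2020.

J. Pennington, S. Schoenholz, and S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. In *Advances in Neural Information Processing Systems*, volume 30, 2017.

M. Saad. An ideal-theoretic characterization of universal approximation for hypercomplex-valued neural networks. Research Square preprint, 2026. doi: 10.21203/rs.3.rs-11790710/v1.

D. Shlyakhtenko and P. Skoufranis. Freely independent random variables with non-atomic distributions. *Transactions of the American Mathematical Society*, 367, 2015.

M. E. Valle, W. L. Vital, and G. Vieira. Universal approximation theorem for vector- and hypercomplex-valued neural networks. *Neural Networks*, 180:106632, 2024.

G. Vieira and M. E. Valle. A general framework for hypercomplex-valued extreme learning machines. arXiv:2101.06166, 2021.

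G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.
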